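# A Short Proof of Exact Relaxation for Optimal Power Flow in Direct Current Networks without Voltage Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gan and Low proved that the second-order cone programming (SOCP) relaxation of optimal power flow in a connected direct current network is exact if voltages have no upper bounds and the cost at the swing bus is strictly increasing. We give a short, self-contained proof. One explicit map, acting on all lines at once, sends solutions of the relaxation to solutions, and exactness then follows from a single inequality. The injection constraints and the costs at the other buses are arbitrary.

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest power injections that a network can carry within its operating limits. It is nonconvex even in a direct current (DC) network, because power is quadratic in voltage.

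A standard remedy is to treat products of voltages as new variables and relax the equations relating them to second-order cone constraints [1], [2]. The relaxation is called *exact* if all of its solutions satisfy the original equations. A survey of exactness conditions is given in [3].

For DC networks of any topology, Gan and Low [4, Theorem 2] established exactness when voltage upper bounds are absent and the swing bus cost is strictly increasing. This paper simplifies the proof of that theorem.

### Summary

The contributions are twofold.

First, we *prove the theorem of Gan and Low in full using one map with no parameters*. The map replaces both perturbation lemmas of [4], together with their step sizes and case analyses.

Second, we show that *the same map handles a uniform voltage upper bound*, provided the swing bus also obeys the bound, injections lie in intervals with nonpositive lower ends, and all costs are strictly increasing. This recovers a version of the second exactness condition in [5].

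The theorems are due to Gan and Low. What we contribute is their proofs.

## II. The optimal power flow problem

### A. Power flow model

We use the notation of [4]. The buses form the set $\mathcal N=\{0,\dots,n\}$ with $n\ge1$. Bus $0$ is the swing bus, and $\mathcal N^+=\mathcal N\setminus\{0\}$. We write $i\sim j$ if a line joins the distinct buses $i$ and $j$, and denote its admittance by $y_{ij}=y_{ji}$. Voltages $V_i$ and power injections $p_i$ are real and satisfy
$$p_i=V_i\sum_{j:\,j\sim i}(V_i-V_j)\,y_{ij},\qquad i\in\mathcal N. \tag{1}$$

### B. Constraints and objective

OPF minimizes $\sum_{i\in\mathcal N}f_i(p_i)$, where $f_i:\mathbb R\to\mathbb R$, subject to (1), to bounds $\underline V_i\le V_i\le\overline V_i$ for $i\in\mathcal N^+$, and to $p=(p_1,\dots,p_n)\in\mathcal P$. The set $\mathcal P\subseteq\mathbb R^n$ is arbitrary unless stated otherwise, and $p_0$ is unconstrained.

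The standing assumptions are those of [4].

- **A1** The network is connected.
- **A2** $V_0$ is a nonzero constant.
- **A3** $y_{ij}>0$ for $i\sim j$.
- **A4** $\underline V_i>0$ for $i\in\mathcal N^+$.

In particular, $Y_i:=\sum_{j:\,j\sim i}y_{ij}$ is positive at every bus.

### C. The SOCP relaxation

Replace $V_i^2$ by $W_{ii}$ and, for $i\sim j$, replace $V_iV_j$ by $W_{ij}=W_{ji}$. The entry $W_{00}=V_0^2$ is constant. The relaxation is the following problem in $w=(p,W,p_0)$.

$$\begin{aligned}
\textbf{SOCP:}\ \min\quad&\sum_{i\in\mathcal N}f_i(p_i)\\
\text{s.t.}\quad&p_i=Y_iW_{ii}-\sum_{j:\,j\sim i}y_{ij}W_{ij},&&i\in\mathcal N;&&\text{(2a)}\\
&p\in\mathcal P;&&&&\text{(2b)}\\
&\underline V_i^2\le W_{ii}\le\overline V_i^2,&&i\in\mathcal N^+;&&\text{(2c)}\\
&0\le W_{ij}\le\sqrt{W_{ii}W_{jj}},&&i\sim j.&&\text{(2d)}
\end{aligned}$$

A *solution* is a global minimizer. A line $i\sim j$ is *tight* at $w$ if $W_{ij}=\sqrt{W_{ii}W_{jj}}$, and *slack* otherwise.

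**Definition 1** *SOCP is exact if every line is tight at every solution.*

These are the problem and the definition of [4]. Indeed, every $W_{ii}$ is positive by A2 and A4. Hence (2d) says that $W_{ij}\ge0$ and that the matrix
$$\begin{pmatrix}W_{ii}&W_{ij}\\W_{ij}&W_{jj}\end{pmatrix}$$
is positive semidefinite, and the line is tight exactly when this matrix has rank one. If $V_0>0$ and all lines are tight at a solution, then $V_i=\sqrt{W_{ii}}$ gives a global optimum of OPF.

### D. Related work

The proof in [4] selects a slack line and perturbs it by an amount $\epsilon$ small enough to leave it slack. One lemma treats lines away from the swing bus and shows that the adjacent lines become slack too. A second lemma treats lines at the swing bus and shows that the cost drops. Each lemma has its own construction, checked by cases on buses and lines. Li et al. [6] adapt this line-by-line method, with four lemmas, to networks that have uniform voltage upper bounds and no swing bus.

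We keep two ideas from [4]: slack on a line can be exchanged for higher voltage at its ends, and connectivity carries the effect to the swing bus. The simplification is that the exchange can be made on all lines simultaneously and in full. There is then no line to select, no $\epsilon$ to choose, and no second construction at the swing bus.

On the entries $W_{ii}$, the resulting map is one step of a known power flow iteration. Dvijotham, Mallada, and Simpson-Porco [7] introduced it for radial AC networks with a uniform resistance-to-reactance ratio, and Taheri and Kekatos [8] adapted it to DC networks. It is observed in [7] that this step does not lower any voltage of a relaxed feasible point. Exactness is deduced there, for an objective that rewards every voltage, from an a priori upper bound and the Knaster–Tarski theorem. Our objective involves only injections, and our argument needs neither the bound nor convergence of the iteration.

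A different approach, through signs of Lagrange multipliers, has recently been developed for radial AC networks under regularity assumptions [9].

No result from these papers is used in the proofs below.

## III. Sufficient conditions

The main theorem is the following. It is proved in Section III-A.

**Theorem 1 ([4, Theorem 2])** *Suppose that $f_0$ is strictly increasing and $\overline V_i=\infty$ for all $i\in\mathcal N^+$. Then SOCP is exact, whatever the set $\mathcal P$ and the functions $f_1,\dots,f_n$.*

Finite upper bounds do no harm at a solution that does not attain them.

**Corollary 1** *Suppose that $f_0$ is strictly increasing. If a solution of SOCP has $W_{ii}<\overline V_i^2$ for all $i\in\mathcal N^+$, then every line is tight at that solution.*

The next theorem allows the upper bounds to be attained.

**Theorem 2 (cf. [5])** *Suppose that every $f_i$ is strictly increasing, that $\overline V_1=\dots=\overline V_n=\overline V\ge|V_0|$, and that $\mathcal P$ is given by $\underline p_i\le p_i\le\overline p_i$ with $\underline p_i\le0$ for all $i\in\mathcal N^+$. Then SOCP is exact.*

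For completeness we include the uniqueness result of [4].

**Theorem 3 ([4, Theorem 3])** *If $\mathcal P$ and all $f_i$ are convex and SOCP is exact, then any two solutions coincide.*

These three statements are proved in Appendices A, B, and C. Theorem 1 does not depend on them.

### A. Proof of Theorem 1

The idea is to raise every $W_{ij}$ to its current upper bound and let the voltages absorb the change. For a feasible point $w$, define the *gap* at bus $i$ by
$$g_i:=\sum_{j:\,j\sim i}y_{ij}\left(\sqrt{W_{ii}W_{jj}}-W_{ij}\right).$$
Each term is nonnegative, so $g_i\ge0$, with equality exactly when all lines at $i$ are tight. Define $w':=(p,\,W',\,p_0-g_0)$ by $W'_{00}:=W_{00}$ and
$$W'_{ij}:=\sqrt{W_{ii}W_{jj}}\quad(i\sim j),\qquad\quad W'_{ii}:=W_{ii}+\frac{g_i}{Y_i}\quad(i\in\mathcal N^+). \tag{3}$$

**Lemma 1** *Under the hypotheses of Theorem 1, if $w$ is a solution, then $g_0=0$ and $w'$ is a solution.*

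*Proof.* The new line entries lower the right side of (2a) by $g_i$. For $i\ne0$ the new diagonal entry adds $g_i$ back, and for $i=0$ the left side is also lowered by $g_0$. So $w'$ satisfies (2a). It satisfies (2b) because $p$ is unchanged, and (2c) and (2d) because no diagonal entry has decreased. If $g_0>0$, this feasible point would be cheaper than $w$. Hence $g_0=0$, and $w'$ has the same cost as $w$. ∎

*Proof of Theorem 1.* Let $Z$ be the set of buses whose gap is zero at *every* solution. By Lemma 1, $0\in Z$. Let $i\in\mathcal N^+$ be a neighbor of some $j\in Z$, and let $w$ be any solution. Since $w'$ is also a solution, the line $i\sim j$ is tight at $w'$. Thus, by (3),
$$W_{ii}W_{jj}=(W'_{ij})^2=W'_{ii}W'_{jj}\ \ge\ \left(W_{ii}+\frac{g_i}{Y_i}\right)W_{jj}.$$
As $W_{jj}>0$, this forces $g_i=0$, so $i\in Z$. The network is connected, so $Z=\mathcal N$ and SOCP is exact. ∎

## IV. Conclusion

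When voltages have no upper bounds and the swing bus cost is strictly increasing, the solution set of SOCP is invariant under the map (3). Any bus with a positive gap has its voltage raised by this map, which opens a gap at each of its neighbors. Optimality forbids a gap at the swing bus, so there can be none anywhere.

The argument depends on each line having a single variable that enters the balance at both ends with the same sign. In AC networks $W_{ij}$ is complex and this sign pattern is lost, so the proof does not carry over as it stands.

## References

[1] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Transactions on Power Systems*, vol. 21, no. 3, pp. 1458–1459, 2006.

[2] S. Sojoudi and J. Lavaei, "Physics of power networks makes hard optimization problems easy to solve," in *IEEE Power & Energy Society General Meeting*, 2012.

[3] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 2, 2014. arXiv:1405.0814.

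[4] L. Gan and S. H. Low, "Optimal power flow in direct current networks," in *52nd IEEE Conference on Decision and Control*, 2013.

[5] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Transactions on Power Systems*, vol. 29, no. 6, 2014.

[6] J. Li, F. Liu, Z. Wang, S. H. Low, and S. Mei, "Optimal power flow in stand-alone DC microgrids," arXiv:1708.05140, 2017.

[7] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," *IEEE Control Systems Letters*, 2017. arXiv:1706.05290.

[8] S. Taheri and V. Kekatos, "Power flow solvers for direct current networks," arXiv:1807.03936, 2018.

[9] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

## Appendix

### A. Proof of Corollary 1

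Let $w=(p,W,p_0)$ be the given solution. Form an auxiliary SOCP by replacing $\mathcal P$ with $\{p\}$ and deleting the voltage upper bounds. Its feasible set is convex and contains $w$.

Suppose that this set contained a point $\hat w$ with $\hat p_0<p_0$. For small $t>0$, the point $(1-t)w+t\hat w$ would satisfy the original upper bounds as well, and would be cheaper than $w$. This is impossible, so $w$ solves the auxiliary problem, to which Theorem 1 applies. ∎

### B. Proof of Theorem 2

The proof of Theorem 1 uses that theorem's hypotheses only through Lemma 1. It therefore suffices to derive the conclusion of Lemma 1 from the present hypotheses.

Let $w$ be a solution. As before, $w'$ satisfies (2a). For $i\in\mathcal N^+$ put
$$r_i:=\min\{g_i,\ p_i-\underline p_i\}\in[0,g_i],$$
and obtain $w''$ from $w'$ by subtracting $r_i$ from $p_i$ and $r_i/Y_i$ from $W'_{ii}$. Then $w''$ satisfies (2a) and (2b). Since $W''_{ii}\ge W_{ii}$, it also satisfies (2d) and the lower bounds in (2c).

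It remains to check the upper bounds. If $r_i=g_i$, then $W''_{ii}=W_{ii}\le\overline V^2$. Otherwise $p''_i=\underline p_i\le0$, and (2a) gives
$$Y_iW''_{ii}\le\sum_{j:\,j\sim i}y_{ij}\sqrt{W_{ii}W_{jj}}\le Y_i\overline V^2.$$

So $w''$ is feasible, with injections $p_0-g_0$ and $p_i-r_i$. All costs are strictly increasing and $w$ is optimal, so $g_0=0$ and every $r_i=0$. Hence $w'=w''$ is a solution. ∎

### C. Proof of Theorem 3

As in [4], we use the midpoint of two solutions $w$ and $\hat w$, which is again a solution.

Suppose that $W_{jj}=\hat W_{jj}=a>0$, and let $i\sim j$. By exactness, the points $(W_{ij},W_{ii})$ and $(\hat W_{ij},\hat W_{ii})$ and their midpoint all lie on the parabola $\{(x,z):x^2=az\}$. A parabola has no three distinct collinear points, so $W_{ij}=\hat W_{ij}$ and $W_{ii}=\hat W_{ii}$.

Since $W_{00}=\hat W_{00}$ and the network is connected, it follows that $W=\hat W$. Then $w=\hat w$ by (2a). ∎
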